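\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{A note on the Karhunen-Lo\`eve expansions of Bayes estimators\\ in infinite dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a Gaussian prior and a Lipschitz log-likelihood, Li showed that the Karhunen-Lo\`eve truncation error of a MAP estimator is at most a multiple of the largest omitted eigenvalue. We prove that the same is true of the Bayes estimators for every loss that increases with the distance, with a constant independent of the loss. Conversely, this estimate characterizes the limits of such estimators. As an application, the centres of the most probable balls of radius $\delta$ minimize the Onsager-Machlup functional up to $O(\delta)$, and approach the MAP estimators in the Cameron-Martin norm.
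\end{abstract}

\section{Introduction}

In tomography, subsurface flow and many other inverse problems the unknown is a function, and the Bayesian solution is a probability measure on a function space~\cite{stuart}. What is reported in the end is usually a single point estimate. With a Gaussian prior, this estimate is often represented by its first $n$ Karhunen-Lo\`eve (K-L) coefficients, and $n$ has to be chosen before the estimate is known.

Li~\cite{li} showed that this can be done for the maximum a posteriori (MAP) estimator. If the log-likelihood is Lipschitz, the truncation error is $O(\lambda_{n+1})$, where $\lambda_{n+1}$ is the largest omitted eigenvalue of the prior covariance. The MAP estimator is, however, one choice among many. The posterior mean, the geometric median and the centre of a most probable ball of given radius each minimize the expectation of an increasing function of the distance to the unknown. For a Gaussian posterior they all coincide, by Anderson's theorem~\cite{anderson}. In a nonlinear problem they differ, and it is natural to ask whether one truncation level serves for all of them.

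For the posterior mean, Li's bound follows from an integration by parts. For general losses the question does not seem to have been considered. Error bounds for reduced posteriors, such as those of~\cite{zahm}, do not locate the minimizers of a nonconvex risk. The centres of most probable balls have been studied because they underlie the definition of the MAP estimator. They exist~\cite{ls}, and as the radius shrinks they converge along subsequences, in the ambient norm, to MAP estimators~\cite{dlsv,kw,lambley}. These works do not estimate their truncation error.

In this note we prove Li's bound for all these losses at once (Theorem~\ref{th:main} and Corollary~\ref{co:X}). We use it to make the convergence of the ball centres quantitative, and to obtain it in a stronger norm (Corollary~\ref{co:balls}). We also show that nothing more can be said uniformly in the loss: every vector satisfying Li's bound is a limit of Bayes estimators (Theorem~\ref{th:converse}).

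\section{Problem setup}

Let $X$ be an infinite-dimensional separable Hilbert space, and let $\mu_0$ be a centred Gaussian measure on $X$ with injective covariance operator $Q$. Let $\{e_k\}$ be an orthonormal basis with $Qe_k=\lambda_ke_k$ and $\lambda_1\geq\lambda_2\geq\dots>0$, so that $\operatorname{tr}Q=\sum_k\lambda_k<\infty$. We write $P_n$ for the orthogonal projection onto $X_n=\operatorname{span}\{e_1,\dots,e_n\}$. The Cameron-Martin space is $E=Q^{\frac12}(X)$, with $\|u\|_E=\|Q^{-\frac12}u\|_X$. The closed ball of $X$ with centre $z$ and radius $r$ is $B_r(z)$. Spheres are $\mu_0$-null, since they meet each line parallel to $e_1$ in at most two points.

The posterior $\mu$ is given by
\[
\frac{d\mu}{d\mu_0}(u)\propto\exp(-\Phi(u)).
\]
Except in Corollary~\ref{co:balls}, we assume that the potential $\Phi$ is $L$-Lipschitz on $X$. This covers Lipschitz forward maps with Laplace noise and bounded Lipschitz forward maps with Gaussian noise. No convexity or smoothness is assumed.

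The MAP estimators are the minimizers over $E$ of the Onsager-Machlup functional~\cite{dlsv,lambley}
\[
I(u)=\Phi(u)+\tfrac12\|u\|_E^2 .
\]
Up to numerical factors, the estimates of~\cite{li} for such a minimizer are
\begin{equation}\label{e:li}
\|u-P_nu\|_E\leq L\sqrt{\lambda_{n+1}},\qquad
\|u-P_nu\|_X\leq L\lambda_{n+1},\qquad
\min_{X_n}I\leq I(u)+L^2\lambda_{n+1}.
\end{equation}

By a \emph{loss} we mean any nondecreasing function $\ell:[0,\infty)\to[0,\infty)$ that is not constant on $(0,\infty)$. A \emph{Bayes estimator} is a solution, with finite risk, of
\begin{equation}\label{e:minR}
\min_{z\in X}\mathcal R(z):=\int_X\ell(\|u-z\|_X)\,\mu(du).
\end{equation}
The losses $r^2$ and $r$ give the mean and the geometric median. The loss $1_{\{r>\delta\}}$ gives the maximizers of $z\mapsto\mu(B_\delta(z))$, and we denote any of these by $z^\delta$.

If $z$ is a MAP estimator, perturbing it in a direction $v\in X_n$ gives $|\ip zv_E|\leq L\|v\|_X$. The same inequality holds for the posterior mean, for which $\ip zv_E=-\int\partial_v\Phi\,d\mu$. In both cases
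\begin{equation}\label{e:source}
\|Q^{-1}z\|_X\leq L,
\end{equation}
and this implies the first two estimates in Eq.~\eqref{e:li}. We shall see in Section~\ref{s:sharp} that for every prior Eq.~\eqref{e:source} fails for general losses, whatever constant is put on the right. A different argument is therefore needed.

\section{Karhunen-Lo\`eve representation of Bayes estimators}

We first remove the loss from the problem, following Hwang's idea of universal domination~\cite{hwang}. Call $z\in X$ \emph{improvable} if there are a unit vector $e$ and a number $s_0>0$ such that
\[
\mu(B_r(z-se))>\mu(B_r(z))\qquad\text{for all } r>0 \text{ and } 0<s<s_0 .
\]

\begin{proposition}\label{pr:improvable}
A Bayes estimator is not improvable.
\end{proposition}

\begin{proof}
Let $r(t)=\inf\{r:\ell(r)>t\}\in[0,\infty]$, and put $B_\infty(z)=X$. Since spheres are null,
\begin{equation}\label{e:layer}
\mathcal R(z)=\int_0^\infty\bigl(1-\mu(B_{r(t)}(z))\bigr)\,dt .
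\end{equation}
We have $0<r(t)<\infty$ on the nonempty interval $\ell(0+)<t<\sup\ell$. Hence $\mathcal R(z-se)<\mathcal R(z)$ for small $s>0$ if $z$ is improvable and has finite risk.
\end{proof}

When a ball is moved, the rate of change of its mass is a first moment over its boundary. The next two lemmas determine the sign of such moments, uniformly in the dimension.

\begin{lemma}\label{lm:sphere}
Let $N\geq8$, let $S$ be the unit sphere of $\R^N$, and let $\xi(\omega)=\ip e\omega$ with $e\in S$. Let $V(\omega)=\frac12\ip{M\omega}\omega$, where $M$ is symmetric with eigenvalues in $[0,\kappa]$. Let $\tau>0$, and let $g:S\to\R$ be $\tau/4$-Lipschitz for the Euclidean distance. Denote by $\Ex$ the mean for the probability density proportional to $p=\exp(-V-\tau\xi-g)$ on $S$. Then $\Ex\xi\leq\min(1,\tau)$. If moreover $\kappa\leq\max(\tau/4,N/80)$, then
\[
\Ex\xi\leq-\frac{\min(1,\tau)}{4N}.
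\]
\end{lemma}

\begin{proof}
Where $\xi>0$ we have $p(\omega)\leq e^{\tau/2}p(-\omega)$. Pairing $\omega$ with $-\omega$ gives $\Ex\xi\leq\tanh(\tau/4)$, which proves the first claim.

On $S$ we have $\Delta\xi=-(N-1)\xi$ and $|\nabla\xi|^2=1-\xi^2$. Put
\[
\psi=\ip{\nabla\xi}{\nabla V}=\ip{Me}\omega-\xi\ip{M\omega}\omega .
\]
Integrating by parts, we obtain
\begin{equation}\label{e:ibp}
(N-1)\Ex\xi=-\Ex\ip{\nabla\xi}{\nabla(V+\tau\xi+g)}\leq-\tau\bigl(\tfrac34-\Ex\xi^2\bigr)+|\Ex\psi| .
\end{equation}

Suppose first that $\kappa\leq\tau/4$, so that $|\psi|\leq\tau/4$. If $\Ex\xi^2\leq\frac14$, the right side of Eq.~\eqref{e:ibp} is at most $-\tau/4$, and we are done. If $\Ex\xi^2>\frac14$, we pair $\omega$ with its reflection $\omega^*=\omega-2\xi e$. As $V+g$ is $\tau/2$-Lipschitz, we have $p(\omega)\leq e^{-\tau\xi}p(\omega^*)$ where $\xi>0$. By the concavity of $\tanh$ on $[0,\infty)$,
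\[
\Ex\xi\leq-\Ex\bigl[|\xi|\tanh(\tau|\xi|/2)\bigr]\leq-\tanh(\tau/2)\,\Ex\xi^2\leq-\tfrac14\tanh(\tfrac12)\min(1,\tau).
\]
This suffices because $\tanh\frac12>1/N$.

It remains to consider $\tau/4<\kappa\leq N/80$, in which case $\tau\leq N/20$. Let $\Ex_0$ be the mean for the density proportional to $e^{-V}$, and let $T_s$ be the semigroup generated by $\Delta-\nabla V\cdot\nabla$ on $S$. For tangent vectors $v$ we have $\nabla^2V(v,v)=\ip{Mv}v-\ip{M\omega}\omega|v|^2$, and so
\[
\operatorname{Ric}+\nabla^2V\geq N-2-\kappa\geq N/2 .
\]
The Bakry-\'Emery gradient bound and Poincar\'e inequality (\cite{bgl}, Sections~3.2 and~4.8) then give, for smooth $F$,
\[
\|\nabla T_sF\|_\infty\leq e^{-Ns/2}\|\nabla F\|_\infty,\qquad
\Ex_0(F-\Ex_0F)^2\leq\frac2N\Ex_0|\nabla F|^2 .
\]
Since $\frac d{ds}\Ex T_sF=\Ex\ip{\nabla T_sF}{\nabla(\tau\xi+g)}$ and $T_sF\to\Ex_0F$ uniformly, it follows that
\[
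|\Ex F-\Ex_0F|\leq\frac{5\tau}{2N}\|\nabla F\|_\infty .
\]
The function $\psi$ is odd and $|\nabla\psi|\leq4\kappa$, so $|\Ex\psi|\leq10\kappa\tau/N\leq\tau/8$. Also $\Ex_0\xi^2\leq2/N\leq\frac14$ and $|\nabla(\xi^2)|\leq1$, so $\Ex\xi^2\leq\frac38$. Again the right side of Eq.~\eqref{e:ibp} is at most $-\tau/4$.
\end{proof}

After rescaling, the condition on $\kappa$ restricts the radius of the sphere. To reach all radii we add one coordinate on which the quadratic form vanishes. This coordinate will be the first K-L mode. From now on $\eta=1/36000$.

\begin{lemma}\label{lm:allradii}
Let $N\geq8$, let $e\in\R^N$ be a unit vector, and let $A$ be symmetric with eigenvalues in $[\beta,(1+\eta)\beta]$ for some $\beta>0$. Let $t>0$ and $|b|\leq t/4$, and let $\phi:\R\times\R^N\to\R$ be $t/4$-Lipschitz. Put
\[
p(x,h)=\exp\bigl(-\tfrac12\ip{Ah}h-t\ip eh-bx-\phi(x,h)\bigr).
\]
Then, for every $r>0$,
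\[
\int_{x^2+|h|^2=r^2}\ip eh\,p(x,h)\,dS<0 .
\]
\end{lemma}

\begin{proof}
A dilation multiplies $t$, $b$ and the Lipschitz constant of $\phi$ by the same factor, so we may take $\beta=1$. The hypotheses are preserved under $x\mapsto-x$, so it is enough to treat the hemisphere $x>0$. Parametrize it by
\[
x=r\cos(s/r),\qquad h=\rho(s)\omega,\qquad\rho(s)=r\sin(s/r),\qquad 0<s<\pi r/2,\quad\omega\in S .
\]
The function $\rho$ is increasing and concave, and $2s/\pi\leq\rho(s)\leq s$. The integral over the hemisphere equals $\int_0^{\pi r/2}m(s)W(s)\,ds$, where
\[
W(s)=\rho(s)^N\int_Sp\,d\omega,\qquad m(s)=\frac{\int_S\ip e\omega\,p\,d\omega}{\int_Sp\,d\omega}.
\]
Lemma~\ref{lm:sphere} applies to $m(s)$ with $M=\rho^2(A-\mathrm{Id})$, $\kappa=\eta\rho^2$ and $\tau=t\rho$.

Let $R=\max(\sqrt N,t)$ and $s\leq21R$. If $R=\sqrt N$, then $\kappa\leq441\eta N\leq N/80$. If $R=t$, then $\kappa\leq21\eta\tau\leq\tau/4$. Thus $m(s)<0$ for $s\leq21R$, and we may assume that $\pi r/2>21R$.

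Take $s'\in[R,2R]$ and $s=vR<\pi r/2$ with $v\geq21$. With $\theta=\min(1,tR)$, Lemma~\ref{lm:sphere} gives
\[
m(s')\leq-\frac\theta{8N},\qquad m(s)\leq v\theta .
\]
We compare $W(s)$ with $W(s')$ at the same $\omega$. The two points are at distance at most $vR$, and the non-quadratic part of $\log p$ is $2t$-Lipschitz. Moreover $\rho(s)/\rho(s')\leq v$ and $\frac12(\rho(s)^2-\rho(s')^2)\geq(v^2/5-2)R^2$. Therefore
\[
\frac{W(s)}{W(s')}\leq v^N\exp\bigl(2tvR-(v^2/5-2)R^2\bigr)\leq\exp\bigl((3v+2-v^2/5)R^2\bigr)\leq e^{-vN}.
\]
Writing $W_0=\min_{[R,2R]}W$, we conclude that
\[
\int_0^{\pi r/2}mW\,ds\leq\theta RW_0\Bigl(-\frac1{8N}+\int_{21}^\infty ve^{-vN}dv\Bigr)<0 .\qedhere
\]
\end{proof}

We can now state our main result. For $\lambda_{n+1}<\lambda_1$ put
\[
\Gamma_n=\Bigl(1+\log\frac{\lambda_1}{\lambda_1-\lambda_{n+1}}\Bigr)^{\frac12},
\]
and note that $\Gamma_n$ decreases to $1$.

\begin{theorem}\label{th:main}
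Let $\Phi$ be $L$-Lipschitz. Let $z$ be a Bayes estimator for any loss or, more generally, a point that is not improvable. Then $|\ip z{e_k}_X|\leq L\lambda_k$ for all $k$, so that $z\in E$. Moreover, whenever $\lambda_{n+1}<\lambda_1$,
\[
\|z-P_nz\|_E\leq760\,\Gamma_nL\sqrt{\lambda_{n+1}} .
\]
\end{theorem}

The coefficient bound alone would give $L(\sum_{k>n}\lambda_k)^{\frac12}$, which for polynomially decaying eigenvalues is larger by a factor of order $\sqrt n$.

\begin{proof}
Put $a_k=\ip z{e_k}_X/\lambda_k$ and $\beta_k=1/\lambda_k-1/\lambda_1$.

We begin with a test for improvability. Let $Y$ be spanned by finitely many of the $e_k$, let $e\in Y$ be a unit vector, and write $z=z_Y+z_\perp$ with $z_Y\in Y$ and $z_\perp\in Y^\perp$. Fix the component $w\in Y^\perp$ of $u$. If $\|w-z_\perp\|_X<r$, which happens with positive probability, the section of $B_r(z-se)$ is the ball in $Y$ with centre $z_Y-se$ and radius $\rho=(r^2-\|w-z_\perp\|_X^2)^{\frac12}$. The conditional density on $Y$ is proportional to $\exp(-\Phi(v+w)-\frac12\|v\|_E^2)$. By the divergence theorem, the $s$-derivative of the mass of the section is a negative multiple of
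\begin{equation}\label{e:flux}
\int_{\zeta\in Y,\ |\zeta|=\rho}\ip e\zeta\exp\Bigl(-\tfrac12\ip{Q^{-1}\zeta}\zeta-\ip{Q^{-1}z_Y}\zeta-\phi(\zeta)\Bigr)\,dS,
\end{equation}
where
\[
\phi(\zeta)=\Phi(z_Y-se+\zeta+w)-s\ip{Q^{-1}e}\zeta .
\]
The Lipschitz constant of $\phi$ is at most $L+s\|Q^{-1}e\|_X$, whatever $w$ is. If the integral~\eqref{e:flux} is negative for all $w$, all $\rho>0$ and all $s\in(0,s_0)$, then $z$ is improvable.

Suppose that $|a_k|>L$. Take $Y=\R e_k$ and $e=\operatorname{sign}(a_k)e_k$. The sphere consists of the two points $\pm\rho e$. As long as $L+s/\lambda_k<|a_k|$, the exponential in Eq.~\eqref{e:flux} is smaller at $\rho e$ than at $-\rho e$, so $z$ is improvable. Hence $|a_k|\leq L$ for all $k$, and $\|z\|_E^2\leq L^2\operatorname{tr}Q$.

Next let $\beta>0$, and let $\mathcal K$ be a set of indices, necessarily finite, on which $\beta\leq\beta_k\leq(1+\eta)\beta$. We claim that
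\begin{equation}\label{e:band}
t:=\Bigl(\sum_{k\in\mathcal K}a_k^2\Bigr)^{\frac12}\leq4L .
\end{equation}
Suppose that $t>4L$. Since $|a_k|\leq L$, the set $\mathcal K$ has more than $8$ elements and $|a_1|\leq t/4$. Let $Y$ be spanned by $e_1$ and $\{e_k\}_{k\in\mathcal K}$, take $e=t^{-1}\sum_{k\in\mathcal K}a_ke_k$, and write $\zeta=xe_1+h$ with $h\perp e_1$. On the sphere $|\zeta|=\rho$,
\[
\ip{Q^{-1}\zeta}\zeta=\frac{\rho^2}{\lambda_1}+\sum_{k\in\mathcal K}\beta_kh_k^2,\qquad
\ip{Q^{-1}z_Y}\zeta=a_1x+t\ip eh .
\]
For small $s$ the function $\phi$ is $t/4$-Lipschitz, and Lemma~\ref{lm:allradii} shows that the integral~\eqref{e:flux} is negative. Thus $z$ is improvable, a contradiction. This proves Eq.~\eqref{e:band}.

Finally, split the indices $k>n$ into the sets
\[
\mathcal K_j=\{k>n:(1+\eta)^j\leq\beta_k/\beta_{n+1}<(1+\eta)^{j+1}\},\qquad j\geq0 .
\]
Let $D=1/(\lambda_{n+1}\beta_{n+1})=\lambda_1/(\lambda_1-\lambda_{n+1})$. For $k\in\mathcal K_j$ we have
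\[
\lambda_k\leq\min(\lambda_{n+1},1/\beta_k)\leq\lambda_{n+1}\min\bigl(1,D(1+\eta)^{-j}\bigr).
\]
Applying Eq.~\eqref{e:band} to each $\mathcal K_j$ and comparing the sum over $j$ with an integral, we get
\[
\|z-P_nz\|_E^2=\sum_{k>n}\lambda_ka_k^2
\leq16L^2\lambda_{n+1}\Bigl(1+\frac{1+\log D}{\log(1+\eta)}\Bigr)
\leq16\Bigl(2+\frac1\eta\Bigr)\Gamma_n^2L^2\lambda_{n+1}.
\]
Since $16\cdot36002<760^2$, the theorem follows.
\end{proof}

As $\|z-P_nz\|_X\leq\sqrt{\lambda_{n+1}}\,\|z-P_nz\|_E$ and $760\sqrt{1+\log2}<1000$, we obtain the first two estimates of Eq.~\eqref{e:li} with an absolute constant.

\begin{corollary}\label{co:X}
If $z$ is as in Theorem~\ref{th:main} and $\lambda_{n+1}\leq\lambda_1/2$, then
\[
\|z-P_nz\|_E\leq1000\,L\sqrt{\lambda_{n+1}},\qquad\|z-P_nz\|_X\leq1000\,L\lambda_{n+1}.
\]
\end{corollary}

The third estimate of Eq.~\eqref{e:li} concerns the cost of optimizing over $X_n$ only. Its counterpart is a form of Anderson's inequality for the posterior. The proof uses the Pr\'ekopa-Leindler inequality in the manner of Maurey~\cite{maurey}.

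\begin{theorem}\label{th:mass}
Let $\Phi$ be $L$-Lipschitz. For all $z\in X$, $r>0$ and $n\geq0$,
\[
\mu(B_r(z))\leq\exp\bigl(\tfrac12L^2\lambda_{n+1}\bigr)\,\mu(B_r(P_nz)),
\]
and the factor cannot be lowered. Consequently $\inf_{X_n}\mathcal R\leq\inf_X\mathcal R+\frac12L^2\lambda_{n+1}\sup\ell$ for every bounded loss.
\end{theorem}

\begin{proof}
Write $\lambda=\lambda_{n+1}$, and let $\gamma$ be the marginal of $\mu_0$ on $X_n^\perp$. Fix $P_nu=v$ and put $\phi(w)=\Phi(v+w)$. The sections of $B_r(P_nz)$ and $B_r(z)$, when nonempty, are a centred ball $K\subset X_n^\perp$ and its translate $K+w_0$, where $w_0=z-P_nz$. Define
\[
F=1_{K+w_0}e^{-2\phi},\qquad G=1_{K-w_0},\qquad H=e^{L^2\lambda/2}\,1_Ke^{-\phi}.
\]
Since $K$ is convex and $Ld/2\leq L^2\lambda/2+d^2/(8\lambda)$ for all $d$, we have
\[
H\Bigl(\frac{w+w'}2\Bigr)\geq\exp\Bigl(-\frac{\|w-w'\|_X^2}{8\lambda}\Bigr)\sqrt{F(w)G(w')} .
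\]
On $\operatorname{span}\{e_{n+1},\dots,e_m\}$ the density $p$ of the marginal of $\gamma$ satisfies
\[
p\Bigl(\frac{w+w'}2\Bigr)=\exp\Bigl(\frac{\|w-w'\|_E^2}8\Bigr)\sqrt{p(w)p(w')},\qquad\|w-w'\|_E^2\geq\frac{\|w-w'\|_X^2}\lambda .
\]
The Pr\'ekopa-Leindler inequality therefore gives $(\int Hp)^2\geq\int Fp\int Gp$. The functions $F$, $G$, $H$ are continuous outside spheres and are bounded by a multiple of $e^{2L\|w\|_X}$, so we may let $m\to\infty$. By the symmetry of $\gamma$ and the Cauchy-Schwarz inequality,
\[
\Bigl(\int H\,d\gamma\Bigr)^2\geq\gamma(K+w_0)\int_{K+w_0}e^{-2\phi}d\gamma\geq\Bigl(\int_{K+w_0}e^{-\phi}d\gamma\Bigr)^2 .
\]
Taking square roots and integrating over $v$ proves the inequality. The bound on the risk follows from Eq.~\eqref{e:layer}.

For $z\in E$, the ratio $\mu(B_r(z))/\mu(B_r(P_nz))$ tends to $\exp(I(P_nz)-I(z))$ as $r\to0$ (\cite{lambley}, Proposition~2.6). For $\Phi(u)=-L\ip u{e_{n+1}}_X$ and $z=L\lambda e_{n+1}$ this limit is $e^{L^2\lambda/2}$.
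\end{proof}

For losses of bounded range, in the sense that they are constant beyond a fixed radius, a local Lipschitz condition is enough. Under the hypotheses of~\cite{kw} we obtain the following strengthening of the convergence theorem for ball centres.

\begin{corollary}\label{co:balls}
Suppose only that $\Phi$ is bounded below and Lipschitz on bounded sets. There is a constant $L$ such that the estimates of Theorem~\ref{th:main} and Corollary~\ref{co:X} hold for all Bayes estimators whose loss is constant on $(1,\infty)$. Moreover, as $\delta\to0$,
\[
I(z^\delta)=\min_EI+O(\delta)\qquad\text{and}\qquad\inf_{u\in\arg\min I}\|z^\delta-u\|_E\to0 .
\]
If $\Phi$ is convex, the last quantity is $O(\sqrt\delta)$.
\end{corollary}

\begin{proof}
We use two known inequalities. If $u\in E$, and $h$ is the element of least $E$-norm in $E\cap B_r(z)$, then
\begin{equation}\label{e:shift}
\mu_0(B_r(u))\geq e^{-\|u\|_E^2/2}\mu_0(B_r(0)),\qquad\mu_0(B_r(z))\leq e^{-\|h\|_E^2/2}\mu_0(B_r(0)).
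\end{equation}
The first follows from the Cameron-Martin formula and Jensen's inequality. The second is Proposition~3.1 of~\cite{lambley}.

Since $\|h\|_E\geq(\|z\|_X-r)/\sqrt{\lambda_1}$ and $\Phi$ is bounded below, there is an $R$ such that $\mu(B_r(z))<\mu(B_r(0))$ whenever $\|z\|_X\geq R$ and $0<r\leq1$. For the losses considered, the finite radii in Eq.~\eqref{e:layer} are at most $1$, so their Bayes estimators satisfy $\|z\|_X<R$. Fix a minimizer $u$ of $I$, and enlarge $R$ so that $\|u\|_X<R$. Let $L>0$ be a Lipschitz constant of $\Phi$ on $B_{R+2}(0)$, and extend $\Phi$ from this ball to an $L$-Lipschitz function on $X$. The two posteriors are proportional on the ball. By the proof of Proposition~\ref{pr:improvable}, the estimators are not improvable for the extension. This gives the first claim.

Now let $z=z^\delta$ with $\delta<\min(1,L\lambda_1/2)$, and take $h$ as above with $r=\delta$. We have $\Phi\geq\Phi(h)-2L\delta$ on $B_\delta(z)$ and $\Phi\leq\Phi(u)+L\delta$ on $B_\delta(u)$. As $\mu(B_\delta(z))\geq\mu(B_\delta(u))$, Eq.~\eqref{e:shift} yields
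\[
I(h)\leq I(u)+3L\delta .
\]
Choose $n$ with $\lambda_{n+1}\leq\delta/L<\lambda_n$, and put $\varepsilon=\|h-P_nh\|_E$. As in~\cite{li}, the inequality $I(h)\leq I(P_nh)+3L\delta$ implies $\frac12\varepsilon^2\leq\sqrt{L\delta}\,\varepsilon+3L\delta$, so that $\varepsilon\leq4\sqrt{L\delta}$. For $d=z-h$ we have $\|d\|_X\leq\delta$, and by Corollary~\ref{co:X}
\[
\|d\|_E\leq\|P_nd\|_E+\|z-P_nz\|_E+\varepsilon\leq(1+1000+4)\sqrt{L\delta}.
\]
The parallelogram law gives $I(h+d)+I(h-d)\leq2I(h)+\|d\|_E^2+2L\delta$. Since $I(h-d)\geq I(u)$,
\[
I(z^\delta)\leq I(u)+8L\delta+\|d\|_E^2=I(u)+O(\delta).
\]
By Theorem~\ref{th:main} the centres $z^\delta$, $\delta\leq1$, lie in a compact subset of $E$. As $I$ is continuous on $E$, all their limit points as $\delta\to0$ minimize $I$. If $\Phi$ is convex, then $\frac12\|z^\delta-u\|_E^2\leq I(z^\delta)-I(u)$.
\end{proof}

\section{Sharpness of the estimates}\label{s:sharp}

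Eq.~\eqref{e:band} bounds $Q^{-1}z$ on each spectral band separately, whereas Eq.~\eqref{e:source} bounds it on all bands together. We now show that all bands can be filled at the same time. The reason is that a loss can involve many radii, and the potential can pull in a different band at each of them. In this section $c$, $C$ and their variants denote positive absolute constants.

\begin{lemma}\label{lm:construct}
Let $A$ be a positive definite operator on a finite-dimensional Euclidean space $Y$, and write $|v|_A^2=\ip{Av}v$. For $j\in\mathbb Z$ let $\sigma_j=2^{-j}$, let $Y_j$ be the spectral subspace of $A$ for $[\sigma_j^{-2},4\sigma_j^{-2})$, and let $\nu_j$ be the centred Gaussian measure on $Y$ with covariance $(A+\sigma_j^{-2})^{-1}$. Put $J=\{j:Y_j\neq0\}$ and $\sigma=\max_{j\in J}\sigma_j$.

Suppose that the components $a^j\in Y_j$ of $a\in Y$ satisfy $|a^j|\leq K$, where $0<K\sigma\leq c_0$. Then there is a smooth $\Psi:Y\to\R$ such that
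\begin{equation}\label{e:psi}
|\nabla\Psi|\leq C_0K,\qquad|\Psi|\leq\tfrac1{10},\qquad|\partial_v\Psi|\leq\tfrac1{10}|v|_A,\qquad|\partial_v^2\Psi|\leq\tfrac1{10}|v|_A^2
\end{equation}
for all $v\in Y$, and
\begin{equation}\label{e:stationary}
F(\Psi):=\sum_{j\in J}\frac1{\sigma_j}\int_Yh\,(1+\Psi(h))\,e^{-\ip ah}\,\nu_j(dh)=0 .
\end{equation}
\end{lemma}

\begin{proof}
Fix a smooth even function $\chi:\R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Fix also a smooth odd nondecreasing function $\vartheta$ that vanishes on $[0,3]$ and equals $1$ on $[4,\infty)$. Let $\Lambda=C_1K$, with $C_1$ chosen below. All indices range over $J$. Given unit vectors $v_j\in Y_j$, put $y_j=\ip{v_j}h$ and
\[
\Psi=\sum_i\Psi_i,\qquad\Psi_i=\Lambda\sigma_i\,\vartheta(y_i/\sigma_i)\prod_{l<i}\chi(y_l/\sigma_l).
\]
The $\Psi_i$ have disjoint supports, and $|\nabla\Psi_i|\leq C\Lambda\sum_{l\leq i}\sigma_i/\sigma_l\leq2C\Lambda$. Each $\Psi_i$ has at most $1+\log_2(\sigma/\sigma_i)$ nonconstant factors, and $|\ip{v_l}v|\leq\sigma_l|v|_A$. Hence, for $p=0,1,2$,
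\[
|\partial_v^p\Psi_i|\leq C\Lambda\sigma_i\bigl(1+\log_2(\sigma/\sigma_i)\bigr)^p|v|_A^p\leq3C\Lambda\sigma|v|_A^p .
\]
Thus Eq.~\eqref{e:psi} holds if $c_0\leq1$ is chosen small enough after $C_1$. It then holds for all convex combinations of such functions.

We claim that $\ip{v_l}{F(\Psi)}>0$ for every $l$. Put $s_i=\ip{a^i}h$ and $\Pi=\prod_i\cosh s_i$. Under $\nu_j$ the components of $h$ in the spaces $Y_i$ are independent and symmetric. The function $\Psi_i$ is odd in the $i$th component and even in the others. Averaging over the signs of the components gives
\begin{align*}
\int y_l(1+\Psi)e^{-\ip ah}d\nu_j
&=\int\Bigl[y_l\Psi_l-y_l\tanh s_l\Bigl(1-\sum_{i\neq l}\Psi_i\tanh s_i\Bigr)\Bigr]\Pi\,d\nu_j\\
&\geq\int y_l\Psi_l\,d\nu_j-2\int|y_ls_l|\,\Pi\,d\nu_j ,
\end{align*}
where we used $y_l\Psi_l\geq0$, $\Pi\geq1$ and $\sum_i|\Psi_i|\leq1$.

Under $\nu_j$, the variances of $y_l$ and $s_l/K$ are at most $\min(\sigma_l,\sigma_j)^2$. Also $\int\Pi^2d\nu_j\leq\exp(2K^2\sum_i\sigma_i^2)\leq e^3$. By H\"older's inequality the subtracted term is at most $C_2K\min(\sigma_l,\sigma_j)^2$, with $C_2$ independent of $C_1$. We also note that
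\[
\sum_j\sigma_j^{-1}\min(\sigma_l,\sigma_j)^2\leq3\sigma_l .
\]
Of the nonnegative terms we keep only the one with $j=l$. Under $\nu_l$ the variance of $y_l$ is at least $\sigma_l^2/5$, so $\int y_l\vartheta(y_l/\sigma_l)\,d\nu_l\geq c\sigma_l$. For $i<l$, Chebyshev's inequality gives $\int\chi(y_i/\sigma_i)\,d\nu_l\geq1-4^{i-l}$, and the product of these numbers is at least $\frac23$. By independence, $\int y_l\Psi_l\,d\nu_l\geq c_2\Lambda\sigma_l^2$. Altogether
\[
\ip{v_l}{F(\Psi)}\geq(c_2C_1-3C_2)K\sigma_l,
\]
and the claim holds with $C_1=4C_2/c_2$.

Every nonzero $b\in Y$ can be written as $\sum_lb_lv_l$ with $b_l\geq0$ and unit vectors $v_l\in Y_l$. The corresponding $\Psi$ satisfies $\ip b{F(\Psi)}>0$. By the separation theorem in finite dimensions, $0$ lies in the convex hull of the vectors $F(\Psi)$. Since $F$ is affine, some convex combination of the functions $\Psi$ satisfies Eq.~\eqref{e:stationary}.
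\end{proof}

\begin{theorem}\label{th:converse}
For every prior $\mu_0$ as above and every $z\in X$, the following are equivalent.
\begin{itemize}
\item[(i)] There is a constant $K$ such that $\|z-P_nz\|_X\leq K\lambda_{n+1}$ for all $n\geq0$.
\item[(ii)] There is a constant $L$ such that $z$ is the limit in $X$ of a sequence of Bayes estimators, each for some loss and some $L$-Lipschitz potential.
\end{itemize}
If (i) holds with $K^2\operatorname{tr}Q\leq c$, then (ii) holds with $L=CK$.
\end{theorem}

\begin{proof}
Corollary~\ref{co:X} shows that (ii) implies (i), since it applies to all but finitely many $n$.

Assume (i) with $K>0$, and let $n_0\geq0$ be the least integer such that $K^2\sum_{k>n_0}\lambda_k\leq c$, where $c$ is small. Fix $m>n_0$. We will realize $P_mz$ as a Bayes estimator. Let
\[
Y=\operatorname{span}\{e_{n_0+1},\dots,e_m\},\qquad A=Q^{-1}|_Y,\qquad a=Az_Y,
\]
where the subscript $Y$ denotes the projection onto $Y$. The eigenvalues of $Q$ on $Y_j$ lie in $(\sigma_j^2/4,\sigma_j^2]$. By (i) the component of $z$ in $Y_j$ has norm at most $K\sigma_j^2$, so $|a^j|\leq4K$. Also $\sigma^2\leq4\lambda_{n_0+1}$. Hence Lemma~\ref{lm:construct} applies with $4K$ in place of $K$. With the resulting $\Psi$, put
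\[
q(v)=1+\Psi(v-z_Y),\qquad\Phi(u)=-\log q(u_Y).
\]
This potential is $5C_0K$-Lipschitz.

For $j\in J$ and $w\in X$ let
\[
G_j(w)=\int_X\exp\Bigl(-\frac{\|u-w\|_X^2}{2\sigma_j^2}\Bigr)\mu(du).
\]
The gradient of $G_j|_Y$ at $z_Y$ is a positive multiple of the $j$th integral in Eq.~\eqref{e:stationary}. So there are weights $\alpha_j>0$ for which $z_Y$ is a critical point of $G=\sum_j\alpha_jG_j$ on $Y$. The maximizers of $G$ are the Bayes estimators for the loss
\[
\ell(r)=\sum_j\alpha_j\bigl(1-e^{-r^2/(2\sigma_j^2)}\bigr).
\]

We show that $z_Y$ is the only maximizer. Let $D_j=(Q+\sigma_j^2)^{-1}$ and $|v|_j^2=\ip{D_jv}v$. Completing the square gives, with a constant $Z_j>0$,
\[
G_j(w)=Z_je^{-|w|_j^2/2}f_j(w),\qquad f_j(w)=\int_Yq(QD_jw_Y+h)\,\nu_j(dh).
\]
Thus $G(w)<G(w_Y)$ for $w\notin Y$, and $G$ tends to zero at infinity in $Y$. So maximizers exist and lie in $Y$. By the coefficient bound of Theorem~\ref{th:main}, each maximizer satisfies $\|w\|_E^2\leq25C_0^2K^2\sum_{k>n_0}\lambda_k$. By (i), $\|z_Y\|_E^2\leq K^2\sum_{k>n_0}\lambda_k$. For small $c$, all these points lie in the convex set $U=\{w\in Y:\|w\|_E\leq\frac12\}$.

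For $v\in Y$ we have $|QD_jv|_A\leq|v|_j\leq\|v\|_E$. Eq.~\eqref{e:psi} therefore gives $f_j\geq\frac9{10}$, $|\partial_vf_j|\leq\frac1{10}|v|_j$ and $|\partial_v^2f_j|\leq\frac1{10}|v|_j^2$. For $w\in U$ we also have $|\ip{D_jw}v|\leq\frac12|v|_j$, and so for $v\neq0$
\begin{align*}
Z_j^{-1}e^{|w|_j^2/2}\,\partial_v^2G_j(w)
&=\bigl(\ip{D_jw}v^2-|v|_j^2\bigr)f_j-2\ip{D_jw}v\,\partial_vf_j+\partial_v^2f_j\\
&\leq\bigl(-\tfrac34\cdot\tfrac9{10}+\tfrac1{10}+\tfrac1{10}\bigr)|v|_j^2<0 .
\end{align*}
Hence $G$ is strictly concave on $U$, and its critical point $z_Y$ is the unique Bayes estimator.

Finally, subtract $\ip{Q^{-1}P_{n_0}z}u_X$ from $\Phi$. This translates the posterior by $P_{n_0}z$, and the Bayes estimator becomes $P_mz$. The new potential has Lipschitz constant at most $L=5C_0K+\|Q^{-1}P_{n_0}z\|_X$, which does not depend on $m$. Letting $m\to\infty$ proves (ii). The last assertion is the case $n_0=0$.
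\end{proof}

For example, choose indices $k_1<k_2<\cdots$ with $\lambda_{k_{i+1}}\leq\lambda_{k_i}/2$, and let $z=\sum_i\lambda_{k_i}e_{k_i}$. Then (i) holds with $K=2$. For large $m$ the vectors $P_mz$ are Bayes estimators for potentials with a common Lipschitz constant, while $\|Q^{-1}P_mz\|_X\to\infty$. So no bound of the form~\eqref{e:source} holds uniformly in the loss.

One may also ask whether the factor $\Gamma_n$, which has no counterpart in Eq.~\eqref{e:li}, is an artifact of the proof. It is needed, even for convex losses.

\begin{proposition}
There are priors with arbitrarily large $\Gamma_1$ for which some $L$-Lipschitz potential, with $L>0$, and some convex loss have a Bayes estimator $z$ satisfying
\[
\sqrt{\lambda_2}\,\|z-P_1z\|_E\geq\|z-P_1z\|_X\geq c\,\Gamma_1L\lambda_2 .
\]
\end{proposition}

\begin{proof}
Let $m\geq1$, $T=4^{m+1}$ and $Y=X_{m+1}$. For $k\leq m+1$ put $Ae_k=4^{k-1}e_k$ and $\lambda_k=1/(T+4^{k-1})$, and continue $\{\lambda_k\}$ as any decreasing summable sequence. Then $J=\{0,\dots,m\}$ and $\sigma=1$. Apply Lemma~\ref{lm:construct} with $K=c_0$ and $a=c_0(e_1+\dots+e_{m+1})$. Put $z=Qa$ and $\Phi(u)=-\log(1+\Psi(u_Y-z))$, which is $L$-Lipschitz with $L=2C_0c_0$.

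For $j\in J$, the loss $\exp((T-4^j)r^2/2)$ is convex and increasing. Its risk is finite because $T<1/\lambda_1$. Since $Q^{-1}=T+A$ on $Y$, the gradient of this risk along $Y$ at $z$ is a negative multiple of the $j$th integral in Eq.~\eqref{e:stationary}. For a suitable positive combination of these losses, $z$ is therefore a critical point of $\mathcal R|_Y$. The risk is convex, and it is even in the component orthogonal to $Y$. Hence $z$ is a Bayes estimator.

We have $\|z-P_1z\|_X\geq c_0\sqrt m\,\lambda_{m+1}\geq c_0\sqrt m\,\lambda_2/2$. On the other hand $\Gamma_1^2=1+\log((T+4)/3)$, which is at most $4m$ and tends to infinity with $m$.
\end{proof}

\section{Concluding remarks}

For a Lipschitz potential, the K-L truncation level can be chosen without knowing either the estimator or the loss. The error of every Bayes estimator is controlled by the largest omitted eigenvalue of the prior, and this condition describes exactly the limits of Bayes estimators with a common Lipschitz constant. We have not tried to optimize the constant in Theorem~\ref{th:main}. The losses in Section~\ref{s:sharp} combine many radii, and we do not know whether the centres $z^\delta$, which involve a single radius, satisfy the stronger bound $\|Q^{-1}z^\delta\|_X\leq CL$.

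\end{document}
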